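\documentclass[11pt, letterpaper]{amsart}
\usepackage{amssymb, amsmath, enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\I}{\mathbb I}
\newcommand{\F}{\mathcal F}
\newcommand{\K}{\mathcal K}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\sN}{\mathsf N}
\newcommand{\tv}{\tilde v}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title[Asymptotic equilibrium without cancellation]{Asymptotic Glosten Milgrom equilibrium when noise orders cannot be canceled}
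\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the finite horizon Glosten Milgrom model in which the insider cannot trade at the same instant as a noise trader. For every bounded asset value we construct an asymptotic equilibrium: the price is a rational function of time and total demand, and the insider's loss from not optimizing vanishes with the order size $\delta$. When the asset has finitely many values, and at least three, the smallest possible loss is asymptotic to an explicit constant times $\delta\log\log(1/\delta)$. When the value is bounded and has a bounded density, the smallest loss is of exact order $\delta\sqrt{\log(1/\delta)}$. In both cases the same asymptotics describe the gap between the Kyle profit and the largest profit attainable under rational, possibly history dependent, prices. With finitely many values, the expected purchases and the expected sales of each intermediate type of insider diverge in every asymptotic equilibrium.
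\end{abstract}

\maketitle

\section{Introduction}

An informed trader profits from her information only while the market maker cannot tell her orders from those of noise traders. In the model of Kyle \cite{Kyle} and Back \cite{Back}, the market maker sees net demand, and the insider hides a drift in a Brownian motion. In the model of Glosten and Milgrom \cite{GM}, he sees orders one at a time. Back and Baruch \cite{BB} put a strategic insider into the latter model, with Poisson noise orders of size $\delta$, and relate it to the former as $\delta\downarrow0$. Their asset has two values and their horizon is exponential. They compute the equilibrium numerically, and find that the insider may bluff, that is, trade against her information.

The constructions which followed give the insider one more instrument. She may \emph{cancel} a noise order by taking its other side at the instant it arrives, so that the market maker never sees it. \c{C}etin and Xing \cite{CX} use this to build an exact equilibrium for two values, in which there is no bluffing. Li and Xing \cite{LX} show that for three or more values the same type of pricing rule admits no optimal strategy arising from the Hamilton-Jacobi-Bellman equation. They introduce \emph{asymptotic equilibria}, where prices are exactly rational and the insider's loss relative to her best response tends to zero with $\delta$, and they construct one for finitely many values. They give no rate. They point out that their negative result does not depend on cancellation, whereas their construction does.

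This paper asks what it costs the insider to be unable to cancel. She can then only add to the volume of trade, so she is no longer inconspicuous. Moreover volume is itself a signal, a theme which goes back at least to Easley and O'Hara \cite{EO}. We show in Theorem \ref{thm: general} that asymptotic equilibria nevertheless exist for every bounded asset value. Our main result, Theorem \ref{thm: main}, identifies the smallest possible loss when the value takes $N$ values, $3\le N<\infty$. It is asymptotic to
\begin{equation}\label{eq: headline}
 \frac{\K D}{4}\,\delta\log\log\frac1\delta,\qquad D=\Phi^{-1}(1-p_N)-\Phi^{-1}(p_1).
\end{equation}
Here $\K$ is the expected profit in the Kyle-Back equilibrium, $\Phi$ is the standard normal distribution function, and $p_1,p_N$ are the probabilities of the lowest and highest values. For two values the loss is $O(\delta)$. For a bounded value with a bounded density it is of exact order $\delta\sqrt{\log(1/\delta)}$. The loss comes from round trips which likely types of insider must make in order to give cover to unlikely ones. Theorem \ref{thm: round} shows that, with finitely many values, each intermediate type buys and sells unbounded expected amounts as $\delta\downarrow0$. Thus trading in both directions, seen numerically in \cite{BB}, is forced on these types. The existence of exact equilibria is not addressed here; for discrete time games see \cite{KL}.

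The expression \eqref{eq: headline} is also the amount by which the insider falls short of $\K$ when she can commit to a strategy and prices are Bayesian. Commitment in a Kyle market is studied in \cite{BBo}. The leading term $\K$ is a maximal covariance with a Gaussian variable. It appears in this form in the theory of martingales of maximal variation of Mertens and Zamir \cite{MZ} and De Meyer \cite{DM}, and in the optimal transport approach of \cite{BCEL}. We borrow from these works, and from \cite{Back}, the use of convex duality to bound the profit. To obtain the next term we turn this bound into a stability estimate for the market maker's beliefs. The matching construction uses a pricing rule which oscillates in time by less than the impact of one order.

Section \ref{sec: main} states the results, and Section \ref{sec: prelim} collects three facts about profits. The lower bounds and Theorem \ref{thm: round} are proved in Section \ref{sec: lower}. Sections \ref{sec: bridge} and \ref{sec: grid} contain the two constructions. Some Gaussian estimates are left to the Appendix.

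\section{Main results}\label{sec: main}

\subsection{The model}

The fundamental value $\tv$ is a bounded, nonconstant random variable, announced at time $1$. Adding a constant to $\tv$ and to all prices changes no profit, so we assume that the support of $\tv$ has endpoints $0$ and $\bar v$. Noise demand is $Z=Z^B-Z^S$, where $Z^B/\delta$ and $Z^S/\delta$ are Poisson processes with intensity
\[
 \beta=(2\delta^2)^{-1},
\]
independent of each other and of $\tv$. The insider knows $\tv$, which we also call her type, and her demand is $X=X^B-X^S$. The market maker observes $Y=X+Z$, whose filtration is $\F^Y$. All filtrations satisfy the usual conditions.

\begin{defn}\label{def: rule}
A \emph{pricing rule} is a function $p:\delta\Z\times[0,1]\to[0,\bar v]$ which is continuous in $t$, is strictly increasing in $y$ for $t<1$, and tends to $0$ and $\bar v$ as $y\to-\infty$ and $y\to\infty$, for every $t$.
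\end{defn}

\begin{defn}\label{def: adm}
A strategy $(X^B,X^S;\F^I)$, abbreviated to $X$, is \emph{admissible} if
\begin{enumerate}[i)]
 \item $\F^I$ is generated by $\tv$, by $Z$, and by a filtration independent of both;
 \item $X^B/\delta$ and $X^S/\delta$ are integrable $\F^I$-adapted counting processes which start from $0$ and admit $\F^I$-intensities;
 \item no two of $X^B,X^S,Z^B,Z^S$ jump at the same time.
\end{enumerate}
\end{defn}

These are the definitions of \cite{LX}, with the addition of item iii). Given a pricing rule, the expected profit and the optimal value are
\[
 J(p,X)=\E\int_0^1(\tv-p(Y_t,t))\,dX_t,\qquad V(p)=\sup_{X\text{ admissible}}J(p,X).
\]
The rule $p$ is \emph{rational} for $X$ if $p(Y_t,t)=\E[\tv\,|\,\F^Y_t]$ for all $t\in[0,1]$.

\begin{defn}\label{def: asym}
An \emph{asymptotic equilibrium} is a family $(p^\delta,X^\delta)$, defined for small $\delta$, such that $X^\delta$ is admissible, $p^\delta$ is a pricing rule which is rational for $X^\delta$, and $V(p^\delta)-J(p^\delta,X^\delta)\to0$ as $\delta\downarrow0$. The \emph{minimal loss} at order size $\delta$ is
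\[
 \eps(\delta)=\inf\{V(p)-J(p,X):\ X\text{ admissible},\ p\text{ rational for }X\}.
\]
\end{defn}

Profits are averaged over $\tv$. In contrast to \cite[Definition 2.11]{LX}, the law of $\tv$ is not adjusted with $\delta$. We also consider Bayesian prices with no Markov restriction, and set
\[
 J(X)=\E\int_0^1\big(\tv-\E[\tv\,|\,\F^Y_t]\big)\,dX_t,\qquad J^*(\delta)=\sup_{X\text{ admissible}}J(X).
\]
The number $J^*(\delta)$ bounds the profit in any equilibrium in admissible strategies, however prices depend on the order history.

Let $\phi=\Phi'$. By the quantile transformation there is a measure $\nu$ on $\R$, of mass $\bar v$, such that
\[
 \tv=\nu((-\infty,G]),
\]
where $G$ is a standard normal variable generated from $\tv$ and an independent uniform variable. Define
\[
 \K=\E[\tv G]=\int\phi\,d\nu,\qquad D=\text{diameter of the support of }\nu.
\]
Then $\K$ is the expected profit in the Kyle-Back equilibrium, and $D$ is finite exactly when $\tv$ has atoms at both $0$ and $\bar v$. The principal case is
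\begin{equation}\label{eq: finite}
 \PP(\tv=v_n)=p_n>0,\quad n=1,\dots,N,\qquad 0=v_1<\dots<v_N,\quad \textstyle\sum_np_n=1,
\end{equation}
with $N<\infty$. Here $\nu$ has mass $\nu_k=v_k-v_{k-1}$ at the \emph{threshold} $a_k=\Phi^{-1}(p_1+\dots+p_{k-1})$, for $k=2,\dots,N$, and $D=a_N-a_2$. We put $a_1=-\infty$ and $a_{N+1}=\infty$.

\subsection{The minimal loss}

\begin{thm}\label{thm: general}
For every bounded $\tv$ we have $\eps(\delta)=O(\delta\sqrt{\log(1/\delta)})$. In particular an asymptotic equilibrium exists. If $\tv$ also has a bounded density, then for small $\delta$ both $\eps(\delta)$ and $\K-J^*(\delta)$ lie between two positive multiples of $\delta\sqrt{\log(1/\delta)}$.
\end{thm}

For finitely many values the rate is smaller, and the constant can be found.

\begin{thm}\label{thm: main}
Let $\tv$ satisfy \eqref{eq: finite} with $3\le N<\infty$. Then
\[
 \lim_{\delta\downarrow0}\frac{\eps(\delta)}{\delta\log\log(1/\delta)}
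 =\lim_{\delta\downarrow0}\frac{\K-J^*(\delta)}{\delta\log\log(1/\delta)}
 =\frac{a_N-a_2}{4}\sum_{k=2}^N(v_k-v_{k-1})\phi(a_k).
\]
When $N=2$, $\eps(\delta)=O(\delta)$.
\end{thm}

\begin{rem}\label{rem: heuristic}
Here is a heuristic explanation. Suppose that time $\tau$ remains and that demand stands at $y\in[a_2,a_N]$. In the Kyle-Back equilibrium the highest type drives demand up at speed about $(a_N-y)/\tau$. If volume is to reveal nothing, half of this drift must come from more buy orders than the market maker expects, and half from fewer sell orders. She cannot remove noise orders, so the market maker must be expecting insider sales at rate $(a_N-y)/(2\tau)$, and these have to come from the other types. Likewise he must be expecting insider purchases at rate $(y-a_2)/(2\tau)$. Hence insider volume is $D/(2\tau)$. Each share costs $\delta/2$ times the price impact, whose mean is $\K$. A remote type can be neglected only when its posterior probability, roughly $e^{-c/\tau}$, has fallen to a power of $\delta$. Integrating $\delta\K D/(4\tau)$ over $\tau\ge1/\log(1/\delta)$ gives \eqref{eq: headline}.
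\end{rem}

\subsection{Round trips}

Under \eqref{eq: finite}, the insider's strategy in the Kyle-Back equilibrium has finite expected total variation. The next result shows that the profit of that strategy cannot be approached with bounded volume.

\begin{thm}\label{thm: round}
Let $\tv$ satisfy \eqref{eq: finite} with $2\le N<\infty$, and let $X^\delta$ be admissible strategies with $J(X^\delta)\to\K$. Then, as $\delta\downarrow0$,
\[
 \E[X^{S,\delta}_1\,|\,\tv=v_n]\to\infty\ \text{ for }n<N,\qquad
 \E[X^{B,\delta}_1\,|\,\tv=v_n]\to\infty\ \text{ for }n>1.
\]
The condition $J(X^\delta)\to\K$ holds in every asymptotic equilibrium.
\end{thm}

\section{Profits and optimal values}\label{sec: prelim}

From now on $\delta$ is small, $L=\log(1/\delta)$ and $\ell=\log L$. The positive constants $c,C$ may change from line to line and depend on the law of $\tv$, but not on $\delta$ or on the strategy. Primes denote derivatives in space, and
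\[
 \cA g(y)=\beta\big(g(y+\delta)-2g(y)+g(y-\delta)\big).
\]
We write $\xi$ for a standard logistic variable, independent of everything else. Its density $l$ satisfies $e^{-|x|}/4\le l(x)\le e^{-|x|}$, $|l'|\le l$, and $|l^{(i)}|\le Cl$ for $i\le4$.

We need two normal approximations. For $u>0$,
\begin{equation}\label{eq: BE}
 \sup_x\Big|\PP(Z_u\le x)-\Phi\Big(\frac x{\sqrt u}\Big)\Big|\le\frac{C\delta}{\sqrt u},\qquad
 \int\Big|\PP(Z_u\le x)-\Phi\Big(\frac x{\sqrt u}\Big)\Big|\,dx\le C\delta.
\end{equation}
These follow from the Berry-Esseen theorem and its $L^1$ version \cite{Gol}, on splitting $Z_u$ into $n$ independent increments and noting that $n\E|Z_{u/n}|^3\to u\delta$.

Fix an admissible strategy. By Definition \ref{def: adm} iii), the processes $\sN^+=(Z^B+X^B)/\delta$ and $\sN^-=(Z^S+X^S)/\delta$ count the upward and downward jumps of $Y$. They have predictable $\F^Y$-intensities $\lambda^\pm\ge\beta$. Conversely, let two bounded predictable functionals of the path of $Y$ be given, both at least $\beta$, and possibly depending on variables known to the insider at time $0$. By thinning independent Poisson processes she can make them the $\F^I$-intensities of $\sN^\pm$. This strategy is admissible, and the functionals determine the conditional law of $Y$ given those variables \cite{Jac}.

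Define
\[
 \rho^\pm=1-\frac{\beta}{\lambda^\pm},\qquad
 U_t=\delta\int_0^t(1-\rho^+_u)\,d\sN^+_u-\delta\int_0^t(1-\rho^-_u)\,d\sN^-_u.
\]
Thus $\rho^\pm$ is the probability that an arriving order comes from the insider. The two compensators in $U$ cancel, so $U$ is an $\F^Y$-martingale, and $\E U_t^2\le t$.

Let $F\ge0$ be a bounded function of $\tv$. The martingale representation theorem \cite[Chapter III]{Bre} gives bounded predictable processes $A^\pm$ such that
\begin{equation}\label{eq: pi}
 \pi_t:=\E[F\,|\,\F^Y_t]=\pi_0+\sum_\pm\int_0^tA^\pm_u\,(d\sN^\pm_u-\lambda^\pm_u\,du).
\end{equation}

\begin{lem}\label{lem: identity}
\begin{enumerate}[i)]
 \item We have $\rho^\pm_t\pi_t+A^\pm_t\ge0$ for $dt\otimes\PP$-almost every $(t,\omega)$, and
 \[
  \E[FX^S_1]=\delta\,\E\int_0^1\lambda^-_t(\rho^-_t\pi_t+A^-_t)\,dt.
 \]
 The same formula holds for $X^B$ with $+$ in place of $-$ in the superscripts.
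 \item For $F=\tv$,
 \[
  J(X)=\beta\delta\,\E\int_0^1(A^+_t-A^-_t)\,dt=\E[\tv U_1].
 \]
\end{enumerate}
\end{lem}

\begin{proof}
Let $g\ge0$ be bounded and $\F^Y$-predictable. Optional projection gives
\[
 \E\Big[F\int g\,d\sN^-\Big]=\E\int g_t(\pi_{t-}+A^-_t)\lambda^-_t\,dt.
\]
The noise orders contribute $\beta\E\int g\pi\,dt$ to the left side. Subtracting this, we get $\E[F\int g\,dX^S]=\delta\E\int g\lambda^-(\rho^-\pi+A^-)\,dt$, which is nonnegative for every $g$. Buy orders are treated in the same way, and i) follows.

For $F=\tv$, optional projection gives $\E\int(\tv-\pi_t)\,dY_t=0$. Also $\E\int(\tv-\pi_{t-})\,dZ_t=0$, since $Z$ is an $\F^I$-martingale. Hence
\[
 J(X)=\E\int(\pi_t-\pi_{t-})\,dZ_t=\beta\delta\,\E\int(A^+-A^-)\,dt.
\]
The last expression is $\E\langle\pi,U\rangle_1=\E[\tv U_1]$.
\end{proof}

In particular, if a pricing rule $p$ is rational for $X$, then
\begin{equation}\label{eq: spread}
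 J(p,X)=J(X)=\frac1{2\delta}\,\E\int_0^1\big(p(Y_t+\delta,t)-p(Y_t-\delta,t)\big)\,dt.
\end{equation}
The next two lemmas bound the optimal value from below and from above.

\begin{lem}\label{lem: V lower}
Every pricing rule satisfies $V(p)\ge\K-C\delta$. Consequently
\begin{equation}\label{eq: eps J}
 \eps(\delta)\ge\K-J^*(\delta)-C\delta.
\end{equation}
\end{lem}

\begin{proof}
Let $Z'$ be a nondecreasing function of $G$ with the law of $Z_1$. The insider can generate it at time $0$, and $\E|Z'-G|\le C\delta$ by \eqref{eq: BE}. Let her wait until time $1-\theta$ and then trade the amount $Z'-Z_{1-\theta}$, one order at a time, at rate $\theta^{-2}$, stopping at time $1$ if necessary.

Choose $P$ on $\delta\Z$ with $P(y)-P(y-\delta)=\delta p(y,1)$. At the prices $p(\cdot,1)$, moving demand monotonically from $z$ to $z'$ costs at most $P(z')-P(z)+\delta\bar v$. As $\theta\downarrow0$, the probability that all her orders are sent and no noise order arrives after time $1-\theta$ tends to one. Her profit is bounded in absolute value by $\bar v|Z'-Z_{1-\theta}|$, and $p$ is continuous in $t$. Therefore
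\[
 V(p)\ge\E\big[\tv(Z'-Z_1)-P(Z')+P(Z_1)\big]-\delta\bar v=\E[\tv Z']-\delta\bar v\ge\K-C\delta.\qedhere
\]
\end{proof}

The upper bound is a form of the verification argument in \cite[Proposition 3.2]{CX}.

\begin{lem}\label{lem: V upper}
Let $p$ be a pricing rule, and let $\Psi(y,t)$ be continuously differentiable in $t$ with $\partial_t\Psi$ bounded. Suppose that, for an integrable function $c(t)$,
\begin{equation}\label{eq: sandwich}
 \delta p(y,t)\le\Psi(y+\delta,t)-\Psi(y,t)\le\delta p(y+\delta,t),\qquad \partial_t\Psi+\cA\Psi\le c(t)
\end{equation}
on $\delta\Z\times[0,1]$. Then $V(p)\le\Psi(0,0)+\int_0^1c(t)\,dt+\E\sup_y(\tv y-\Psi(y,1))$.
\end{lem}

\begin{proof}
At each order of the insider, the jump of $\Psi(Y_t,t)$ is at most $p(Y_t,t)\Delta X_t$. Compensating the noise jumps gives
\[
 \E\Psi(Y_1,1)\le\Psi(0,0)+\int_0^1c(t)\,dt+\E\int_0^1p(Y_t,t)\,dX_t.
\]
Since $\E[\tv X_1]=\E[\tv Y_1]$, the claim follows.
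\end{proof}

\section{The cost of giving cover}\label{sec: lower}

In this section we prove Theorem \ref{thm: round} and the following bounds.

\begin{prop}\label{prop: lower}
For every bounded $\tv$,
\[
 \liminf_{\delta\downarrow0}\frac{\K-J^*(\delta)}{\delta\ell}\ge\frac{\K D}4\in[0,\infty].
\]
If $\tv$ also has a bounded density, then $\K-J^*(\delta)\ge c\,\delta\sqrt L$ for small $\delta$.
\end{prop}

Fix an admissible strategy, and write $\tau=1-t$ and $\rho=\rho^++\rho^-$. We first compare $U$ with $Z$. For a smooth function $g$ and $r\in(0,1]$, Taylor's formula gives
\[
 g(y\pm\delta)-g(y)-\frac{g(y\pm\delta r)-g(y)}r=\int_0^\delta\big[(\delta-u)-(\delta-u/r)_+\big]g''(y\pm u)\,du.
\]
The kernel is nonnegative and has mass $\delta^2(1-r)/2$. Taking $r=1-\rho^\pm$, we find that the drift of $g(U_t,t)$ equals
\begin{equation}\label{eq: drift}
 (\partial_tg+\cA g)(U_t,t)-\frac14\sum_\pm\rho^\pm_t\,g''(y^\pm,t),\qquad\text{for some }|y^\pm-U_t|\le\delta.
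\end{equation}

Let $s\in[\sqrt\delta,1]$ be a smoothing parameter, and set
\[
 \psi(x)=\E(x+s\xi)_+=s\log(1+e^{x/s}),\qquad f(x,t)=\E\psi(x+Z_{1-t}).
\]
Then $\partial_tf+\cA f=0$, $\psi(x)-x=\psi(-x)$, $0\le\psi'\le\psi/s$, and $|f'''|\le f''/s$. Write $\gamma_\tau$ for the centered normal density with variance $\tau$. Since $\int|\psi'''|\le1/s$ and $\delta/s\le s$, the first bound in \eqref{eq: BE} gives
\begin{equation}\label{eq: f gauss}
 |f'(x,t)-\Phi(x/\sqrt\tau)|+|f''(x,t)-\gamma_\tau(x)|\le Cs/\tau.
\end{equation}
Define the weights
\[
 w(y,t)=\int f''(y-a,t)\,\nu(da),\qquad w^0(y,t)=\int\gamma_\tau(y-a)\,\nu(da).
\]
The second is the price impact in the Kyle-Back equilibrium, and $|w-w^0|\le Cs/\tau$.

\begin{lem}\label{lem: deficit}
Let $\psi_a=\psi(U_1-a)-(U_1-a)\I_{\{G\ge a\}}\ge0$. Then
\[
 \E\int\psi_a\,\nu(da)+\frac{e^{-\delta/s}}4\,\E\int_0^1\rho_t\,w(U_t,t)\,dt\le\K-J(X)+Cs^2=:\cE.
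\]
In particular $J^*(\delta)\le\K+C\delta$.
\end{lem}

\begin{proof}
Apply \eqref{eq: drift} to $f(\cdot-a,\cdot)$ and use $|f'''|\le f''/s$:
\[
 \E\psi(U_1-a)+\frac{e^{-\delta/s}}4\,\E\int_0^1\rho_tf''(U_t-a,t)\,dt\le\E\psi(Z_1-a).
\]
The function $\psi$ is $1$-Lipschitz and $\int(\psi(x)-x_+)\,dx=Cs^2$. By \eqref{eq: BE}, the right side is therefore at most $\E(G-a)_++Cs^2$, uniformly in $a$. After subtracting $\E[(U_1-a)\I_{\{G\ge a\}}]$ from both sides, this bound becomes $\E[(G-U_1)\I_{\{G\ge a\}}]+Cs^2$. Integrate with respect to $\nu$ and use Lemma \ref{lem: identity} ii). For the last statement take $s=\sqrt\delta$.
\end{proof}

When $\cE$ is small, the market maker's beliefs, and also their jumps, are close to those of the Kyle-Back equilibrium with demand $U$.

\begin{lem}\label{lem: stability}
Let $B$ be an interval, possibly a point or a half line. Let $F=\nu(B\cap(-\infty,G])$, which is a function of $\tv$, let $\pi$ and $A^\pm$ be as in \eqref{eq: pi}, and set
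\[
 h(y,t)=\int_B\Phi\big((y-a)/\sqrt\tau\big)\,\nu(da).
\]
Then, for $t_1<1$,
\[
 \E\int_0^{t_1}\Big[|\pi_t-h(U_t,t)|^2+\sum_\pm\Big|\frac{A^\pm_t}\delta\mp(1-\rho^\pm_t)h'(U_t,t)\Big|^2\Big]dt
 \le\frac{C\cE}s+\frac{Cs^2}{(1-t_1)^2}.
\]
\end{lem}

\begin{proof}
Put $\tilde h(y,t)=\int_Bf'(y-a,t)\,\nu(da)$ and $\Xi_t=\pi_t-\tilde h(U_t,t)$, so that $|\Xi|\le\bar v$. The variable $\psi_a$ equals $\psi(a-U_1)$ on $\{G\ge a\}$ and $\psi(U_1-a)$ otherwise. Hence
\[
 |\I_{\{G\ge a\}}-\psi'(U_1-a)|\le\psi_a/s,
\]
and Lemma \ref{lem: deficit} yields $\E|\Xi_1|\le\cE/s$. By \eqref{eq: drift}, the drift of $\Xi$ is at most $C\rho_tw(U_t,t)/s$ in absolute value. The expected time integral of this bound is at most $C\cE/s$. It follows that $\E|\Xi_t|\le C\cE/s$ for every $t$. It\^o's formula for $\Xi^2$ then shows that $\E\sum_t(\Delta\Xi_t)^2\le C\cE/s$, that is,
\[
 \E\int_0^1\sum_\pm\lambda^\pm_t\Big(A^\pm_t-\tilde h\big(U_t\pm\delta(1-\rho^\pm_t),t\big)+\tilde h(U_t,t)\Big)^2dt\le\frac{C\cE}s.
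\]
Now use $\lambda^\pm\delta^2\ge1/2$, the mean value theorem, \eqref{eq: f gauss}, and $|h''|\le C/\tau$.
\end{proof}

\begin{lem}\label{lem: brownian}
Let $R\ge1$, $t<1$ and $\underline w=\inf\{w(y,u):|y|\le R,\ u\le t\}$. Then
\[
 \PP(|U_t|>R)\le Ce^{-R},\qquad \E\int_0^t\rho_u\,du\le C\big(\cE/\underline w+e^{-R}\big).
\]
Moreover, for smooth $g$,
\[
 |\E g(U_t)-\E g(\sqrt tG)|\le\|g''\|_\infty\,\E\int_0^t\rho_u\,du+C\delta\|g'\|_\infty.
\]
\end{lem}

\begin{proof}
By \eqref{eq: drift}, $e^{\pm U_t-t}$ are positive local supermartingales, which gives the first bound. The second follows from the first and Lemma \ref{lem: deficit}. For the third, apply \eqref{eq: drift} to $(y,u)\mapsto\E g(y+Z_{t-u})$ and use \eqref{eq: BE}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop: lower}]
It suffices to bound $\K-J(X)$ from below, uniformly over strategies with $\K-J(X)\le\delta L$. Take $s=\sqrt\delta$, so that $\cE\le C\delta L$.

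\smallskip
\noindent\underline{Step 1: A pointwise bound.}
Let $B=[b,\infty)$ and $1-t_1=1/L$ in Lemma \ref{lem: stability}. The right side there is at most $C\sqrt\delta L$. Hence each of the three differences in that lemma is at most $\delta^{1/5}$, outside an exceptional subset of $[0,t_1]\times\Omega$ of measure at most $C\delta^{1/10}L$. Outside this set, Lemma \ref{lem: identity} i) gives
\[
 \rho^-(h+\delta^{1/5})\ge-A^-\ge\delta\big((1-\rho^-)h'-\delta^{1/5}\big),
\]
where $h$ and $h'$ are evaluated at $(U_t,t)$. We have $\delta h'\le\delta^{1/5}$. The inequality $\phi(z)\ge z\Phi(-z)$ implies $h'(y,t)\ge h(y,t)(b-y)/\tau$. Therefore
\begin{equation}\label{eq: rho-}
 (1+2\delta^{1/10})\,\rho^-_t\ge\delta\Big(\frac{b-U_t}\tau-1\Big)\qquad\text{whenever }h(U_t,t)\ge\delta^{1/10}.
\end{equation}
Next take $B=(-\infty,b']$, and argue with $\nu(B)-F$ and $\check h=\nu(B)-h$ in place of $F$ and $h$. Outside a second exceptional set of the same size,
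\begin{equation}\label{eq: rho+}
 (1+2\delta^{1/10})\,\rho^+_t\ge\delta\Big(\frac{U_t-b'}\tau-1\Big)\qquad\text{whenever }\check h(U_t,t)\ge\delta^{1/10}.
\end{equation}

\smallskip
\noindent\underline{Step 2: The iterated logarithm.}
If $D=0$, the first claim follows from Lemma \ref{lem: deficit}. Otherwise fix $b'<b$ with $\nu((-\infty,b'])>0$ and $\nu([b,\infty))>0$. Fix $\theta\in(0,1)$ and let $R=L^{\theta/4}$. For $|y|\le R$ and $\tau\ge L^{\theta-1}$, each of $h$, $\check h$ and $w^0$ is at least $\exp(-CL^{1-\theta/2})$. Hence $h$, $\check h$ and $w$ exceed $\delta^{1/10}$ there. Adding \eqref{eq: rho-} and \eqref{eq: rho+},
\[
 (1+2\delta^{1/10})\,\rho_t\ge\delta\Big(\frac{b-b'}\tau-2\Big)
\]
when $\tau\ge L^{\theta-1}$ and $|U_t|\le R$, outside the exceptional sets.

Apply Lemma \ref{lem: brownian} to $g=w^0(\cdot,t)$, for which $\E g(\sqrt tG)=\K$ and $\|g'\|_\infty+\|g''\|_\infty\le CL^{3/2}$. It gives $\E w(U_t,t)=\K+o(1)$, uniformly for $\tau\ge L^{\theta-1}$. In this range $w/\tau\le CL^2$, while the exceptional sets and $\{|U_t|>R\}$ have measure smaller than any power of $1/L$. Consequently
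\[
 \E\int_0^1\rho_tw(U_t,t)\,dt\ge\big(\K(b-b')(1-\theta)-o(1)\big)\,\delta\ell.
\]
Insert this in Lemma \ref{lem: deficit}, and let $\theta\downarrow0$ and $b-b'\uparrow D$.

\smallskip
\noindent\underline{Step 3: Bounded densities.}
If $\tv$ has a bounded density, then $\nu([b,b+1])\ge c\,\PP(b<G\le b+1)$ for every $b$. The constants in Step 1 do not depend on $b$, so we may take $b=\sqrt{L/20}$. For $\tau\ge1/2$ and $|y|\le2$,
\[
 h(y,t)\ge c\,\phi(b+1)\,\Phi\big(-\sqrt2(b+3)\big)\ge e^{-2b^2}=\delta^{1/10},
\]
and $w(y,t)\ge c$. Since $\PP(|U_t|\le2)\ge3/4$, \eqref{eq: rho-} yields $\E\int\rho w\,dt\ge c\,\delta\sqrt L$. Lemma \ref{lem: deficit} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: round}]
In an asymptotic equilibrium, $J(X^\delta)\to\K$ by Lemmas \ref{lem: V lower} and \ref{lem: deficit}. Now assume only this convergence, and take $s^2=\delta+|\K-J(X^\delta)|$. Then $s\to0$ and $\cE/s\to0$. Fix $t_1<1$. Lemma \ref{lem: brownian}, with $R$ fixed and then sent to infinity, shows that $\rho\to0$ in measure on $[0,t_1]\times\Omega$, and that $U_t$ converges in law to $\sqrt tG$ for $t\le t_1$.

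Let $\pi^n$ and $A^{n,\pm}$ correspond to $F=\I_{\{\tv=v_n\}}$, and let $h^0_n(y,t)=\PP(a_n\le y+\sqrt\tau G<a_{n+1})$. By Lemma \ref{lem: stability} with $B=\{a_k\}$, and linearity,
\[
 \pi^n_t-h^0_n(U_t,t)\to0,\qquad A^{n,-}_t/\delta+(h^0_n)'(U_t,t)\to0
\]
in measure. Lemma \ref{lem: identity} i) for the highest type, together with $\phi(z)\ge z_+\Phi(-z)$, then gives $\rho^-_t/\delta\ge(a_N-U_t)_+/\tau-o(1)$ in measure. Apply Lemma \ref{lem: identity} i) to the type $v_n$. The integrand is nonnegative and $\lambda^-\delta^2\ge1/2$, so Fatou's lemma yields
\[
 \liminf_{\delta\downarrow0}\E\big[X^{S,\delta}_1\I_{\{\tv=v_n\}}\big]
 \ge\frac12\int_0^{t_1}\E\Big[\frac{(a_N-\sqrt tG)_+}{1-t}\,h^0_n(\sqrt tG,t)-(h^0_n)'(\sqrt tG,t)\Big]dt.
\]
The expectation of the second term does not depend on $t$. For $n<N$,
\[
 \lim_{t\uparrow1}\E\big[(a_N-\sqrt tG)_+h^0_n(\sqrt tG,t)\big]=\E\big[(a_N-G)\I_{\{a_n\le G<a_{n+1}\}}\big]>0.
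\]
Hence the integral diverges as $t_1\uparrow1$. The statement for purchases is symmetric.
\end{proof}

\section{A time changed bridge}\label{sec: bridge}

We now prove Theorem \ref{thm: general}. As in \cite{CX} and \cite{LX}, total demand will be a Poisson difference conditioned on a terminal event. Conditioning lowers some intensities, and this is where those papers use cancellation. We blur the terminal condition, so that no intensity is lowered by much, and then speed up the clock.

Let $(S_u)_{u\ge0}$ be a copy of $Z$. Let $\zeta$ be independent of $S$, equal to $\sqrt\delta\,\xi$ with probability $1-\delta$ and to $\xi$ with probability $\delta$. Denote by $k_u$ the density of $S_u+\zeta$.

\begin{lem}\label{lem: ratio}
There is a constant $C_1$ such that, for $x\in\R$ and $0\le u\le2$,
\[
 k_u(x)\le\Big(1+C_1\delta\sqrt{L/(u\vee\delta)}\Big)\,k_u(x\pm\delta).
\]
\end{lem}

\begin{proof}
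Since $|k_u'|\le k_u/\sqrt\delta$, the claim holds for $u\le\delta$. Let $u>\delta$, and let $\Pi$ be the number of upward jumps of $S$ up to time $u$. The Poisson identity $\beta u\,\E g(\Pi+1)=\E[\Pi g(\Pi)]$ gives
\[
 k_u(x-\delta)=\E\big[k_0(x-S_u)\,\Pi/(\beta u)\big].
\]
Put $\theta=6\delta\sqrt{L/u}$. The event $\{\Pi<(1-\theta)\beta u\}$ has probability at most $e^{-\theta^2\beta u/2}=\delta^9$. We have $k_0(x)\le\delta^{-1/2}e^{-|x|}$, $k_u(x)\ge c\delta e^{-|x|}$ and $\E e^{2|S_u|}\le C$. By the Cauchy-Schwarz inequality, this event contributes at most $C\delta^3k_u(x)$ to $\E k_0(x-S_u)=k_u(x)$. Thus $k_u(x-\delta)\ge(1-\theta)(1-C\delta^3)k_u(x)$. The other sign follows by symmetry.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: general}]
Define
\[
 \Lambda(t)=\int_0^t\Big(1+C_1\delta\sqrt{L/((1-r)\vee\delta)}\Big)dr,\qquad T=\Lambda(1),\qquad u(t)=T-\Lambda(t).
\]
Then $1\le T\le1+2C_1\delta\sqrt L$ and $u(t)\ge1-t$. Let $g$ be a nondecreasing function such that $g(S_T+\zeta)$ has the law of $\tv$. The insider generates a variable $\Sigma$ with the law of $S_T+\zeta$ and with $g(\Sigma)=\tv$. She makes the intensities of $\sN^\pm$ equal to
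\[
 \beta\dot\Lambda(t)\,\frac{k_{u(t)}(\Sigma-Y_{t-}\mp\delta)}{k_{u(t)}(\Sigma-Y_{t-})}.
\]
By Lemma \ref{lem: ratio} these are bounded and at least $\beta$. They are the intensities of $S_{\Lambda(\cdot)}$ conditioned on $S_T+\zeta=\Sigma$. Hence $(Y,\Sigma)$ has the law of $(S_{\Lambda(\cdot)},S_T+\zeta)$, and we identify the two pairs. It follows that
\[
 p(y,t)=\E g(y+S_{u(t)}+\zeta)
\]
is rational. It is a pricing rule, since $k_u$ is positive and $g$ increases from $0$ to $\bar v$. By \eqref{eq: spread} and the Poisson identity,
\[
 J(p,X)=\frac{\E[g(\Sigma+\delta)-g(\Sigma-\delta)]}{2\delta}=\frac{\E[g(\Sigma)S_T]}T.
\]

Let $\hat g$ be a primitive of $g$, and set $\Psi(y,t)=\E\hat g(y+S_{u(t)}+\zeta)$. This function is convex in $y$, with $\Psi'=p$ and $\partial_t\Psi=-\dot\Lambda\,\cA\Psi$. So \eqref{eq: sandwich} holds with $c\equiv0$. Also $\Psi(\cdot,1)\ge\hat g$, and $y\mapsto g(\Sigma)y-\hat g(y)$ is maximal at $\Sigma$. Lemma \ref{lem: V upper} therefore gives $V(p)\le\E[g(\Sigma)\Sigma]$, and
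\[
 V(p)-J(p,X)\le(1-1/T)\,\E[g(\Sigma)S_T]+\E\big[\zeta\big(g(S_T+\zeta)-g(S_T)\big)\big].
\]
The first term is $O(\delta\sqrt L)$. By \eqref{eq: BE} and the bounded variation of $g$, we have $\E|g(S_T+z)-g(S_T)|\le C(|z|+\delta)$. Hence the second term is at most $C\E[\zeta^2+\delta|\zeta|]\le C\delta$. This proves $\eps(\delta)=O(\delta\sqrt L)$. The statement for bounded densities now follows from \eqref{eq: eps J} and Proposition \ref{prop: lower}.
\end{proof}

\section{Construction on a moving grid}\label{sec: grid}

Throughout this section $\tv$ satisfies \eqref{eq: finite} with $2\le N<\infty$. We prove the upper bound which matches Proposition \ref{prop: lower}.

\begin{prop}\label{prop: upper}
There is a constant $C_0$ such that, for every integer $M\ge2$,
\[
 \eps(\delta)\le\Big(\frac\K4+\frac{C_0}M\Big)D\,\delta\ell+O(\delta),
\]
where the last term may depend on $M$.
\end{prop}

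Let us describe the idea first. We need near equality in \eqref{eq: rho-} and \eqref{eq: rho+}. In general this makes buy and sell orders arrive at different rates, so that $Y$ has a drift, although the price must be a martingale. We therefore price the demand level $\delta j$ as if it were a point $x_j(t)$ which moves against that drift. In order to apply Lemma \ref{lem: V upper}, this point must stay within $\delta/2$ of $\delta j$, so from time to time it is moved back. We arrange these moves so that demand usually passes between two levels when their prices nearly coincide. Such an order carries little information and costs little.

Fix $M$. In this section $C$ and $O(\cdot)$ may depend on $M$, whereas $C_0$ denotes constants which do not. Let $\eta=C_*\delta$, where $C_*\ge1$ will be chosen in Lemma \ref{lem: strategy}. Until then no constant depends on $C_*$, although the required smallness of $\delta$ may. We now write
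\[
 \tau=1-(1-\delta)t\in[\delta,1],\qquad
 \kappa(x,t)=\min\Big\{\frac{1+|x|}\tau,\sqrt{\frac L\tau}\Big\},\qquad \Gamma(x)=\frac1{\cosh x}.
\]
Note that $\tau^{-1/2}\le\kappa$ and $\delta\kappa\le\sqrt{\delta L}$, and that $\kappa\ge1/\tau$ when $\tau\ge1/L$.

\subsection{The pricing rule}

For $k=2,\dots,N$, choose $b_k$ with $\PP(G+\xi\ge b_k)=\PP(G\ge a_k)$, and set
\begin{gather*}
 T^0_k(x,t)=\PP(x+\sqrt\tau G\ge a_k),\qquad T^1_k(x,t)=\PP(x+\sqrt\tau G+\xi\ge b_k),\\
 T_k=(1-\eta)T^0_k+\eta T^1_k.
\end{gather*}
For $k=1$ these functions equal $1$, and for $k=N+1$ they equal $0$. Define
\[
 h_n=T_n-T_{n+1},\qquad q=\sum_{n=1}^Nv_nh_n=\sum_{k=2}^N\nu_kT_k.
\]
Then $h_n(0,0)=p_n$, and all these functions solve $\partial_tg+\frac12(1-\delta)g''=0$. For a constant $C_2$ let
\begin{align*}
 \alpha^+(x,t)&=\min\Big\{\frac{(x-a_2)_+}\tau,\ C_2\sqrt{\frac L\tau}\Big\}+\frac{C_2}{\sqrt\tau},\\
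 \alpha^-(x,t)&=\min\Big\{\frac{(a_N-x)_+}\tau,\ C_2\sqrt{\frac L\tau}\Big\}+\frac{C_2}{\sqrt\tau}.
\end{align*}
Both are $O(\kappa)$. The following lemma is proved in the Appendix.

\begin{lem}\label{lem: gauss}
\begin{enumerate}[i)]
 \item For $i\le4$ we have $|\partial_x^iT_k'|\le C\kappa^iT_k'$, and hence $|\partial^i_xq'|\le C\kappa^iq'$.
 \item $(\log q')''\ge-1/\tau$.
 \item There is $c_1>0$ such that, for all large $C_2$ and every number $e$ with $|e|\le c_1\eta$, the function $h_n+e\Gamma$ is positive and
 \[
  -\alpha^+\le\big(\log(h_n+e\Gamma)\big)'\le\alpha^-.
 \]
\end{enumerate}
\end{lem}

By i), $T_k'$ and $q'$ change by a factor $1+O(\delta\kappa)$ over distances $O(\delta)$. This will be used without further mention.

We next define the \emph{nodes} $x_j(t)$, $j\in\Z$. Choose smooth functions $\chi_k:\R\to[0,1]$, $k=2,\dots,N$, with disjoint compact supports, such that $\chi_k=1$ near $a_k$. Put
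\[
 u_k=\frac{a_2+a_N}2-a_k,\qquad \bar s=\frac12-\frac1{2M}.
\]
Apart from the resets described below, let
\[
 x_j(t)=\delta j+\delta\sum_k\chi_k(\delta j)s_k(t),\qquad s_k(0)=0,\qquad \delta\dot s_k=\frac{u_k}\tau\,\I_{\{\tau\ge1/L\}}.
\]
Suppose that $u_k<0$. When $s_k$ reaches $-\bar s$, a \emph{reset} of duration $\delta^3$ takes place, after which $s_k$ restarts from $\bar s$. The reset has $M$ stages of equal length, and is specified by a residue $j_0$ modulo $M$. In stage $i=0,\dots,M-1$, each node with $j\equiv j_0+i\pmod M$ and $\chi_k(\delta j)>0$ moves at constant speed from $\delta j-\delta\bar s\chi_k(\delta j)$ to $\delta j+\delta\bar s\chi_k(\delta j)$. The other nodes with $\chi_k(\delta j)>0$ stay where they are. For $u_k>0$ we use the mirror image of this procedure, and for $u_k=0$ there are no resets. The residues will be chosen in Lemma \ref{lem: resets}. All estimates before that lemma hold for any choice.

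At all times
\begin{equation}\label{eq: gaps}
 |x_j-\delta j|\le\delta\bar s,\qquad d^\pm:=|x_{j\pm1}-x_j|\in[\delta/M,2\delta].
\end{equation}
Therefore
\begin{equation}\label{eq: p}
 p(\delta j,t)=q(x_j(t),t)
\end{equation}
is a pricing rule.

Let $\cR\subset[0,1]$ be the union of all reset intervals. On $\cR$ we have $\tau\ge1/(2L)$ and $\kappa\le2L$. Each reset is preceded by a run of $s_k$ along which $\int|u_k|\tau^{-1}dt\ge\delta/4$. So there are at most $C_0D\ell/\delta$ resets. Such a run lasts at least $c\delta$ times the value of $\tau$ at its end. Hence the values of $\tau$ at the starts of all resets have sum at most $C/\delta$. Define
\[
 \omega=\delta\kappa\ \text{ for }t\notin\cR,\qquad \omega=1/\delta\ \text{ for }t\in\cR.
\]
The preceding remarks and $\kappa\le\sqrt{L/\tau}$ give
\begin{equation}\label{eq: omega}
 |\cR|\le C\delta^2\ell,\qquad \int_\cR\tau\omega\,dt\le C\delta,\qquad \int_0^1\sup_x(\omega\kappa^2)\,dt\le\delta^{1/3}.
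\end{equation}

\subsection{The law of total demand}

We define a Markov chain $(j_t)$ on $\Z$, started at $0$, for which \eqref{eq: p} is a martingale. Functions without arguments are evaluated at $(x,t)$ with $x=x_j(t)$, and $\Delta^\pm g=g(x_{j\pm1},t)-g(x_j,t)$. Set
\[
 \mu^\pm=\beta\exp\big(d^\pm(\alpha^\pm+2)\big),\qquad r=\partial_tq+q'\dot x_j+\sum_\pm\mu^\pm\Delta^\pm q.
\]
The chain jumps from $j$ to $j\pm1$ at rate
\[
 \lambda^\pm=\mu^\pm+\frac{(\mp r)_+}{|\Delta^\pm q|}.
\]
Write $x_t=x_{j_t}(t)$. The drift of $g(x_t,t)$ is
\[
 \cL g=\partial_tg+g'\dot x_j+\sum_\pm\lambda^\pm\Delta^\pm g,
\]
and $\cL q=0$ by construction. The profit will be governed by the excess variance
\[
 m=\sum_\pm\lambda^\pm(d^\pm)^2-(1-\delta).
\]
Let $\dist(x)$ be the distance from $x$ to the nearest threshold.

\begin{lem}\label{lem: chain}
If $C_2$ is large enough, the rates $\lambda^\pm$ are bounded and the following hold.
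\begin{enumerate}[i)]
 \item For $t\notin\cR$ we have $0\le m\le C\delta\kappa$. If in addition $\tau\ge1/L$, then
 \[
  m\le\delta\Big(\frac D{2\tau}+\frac{C\dist(x)}\tau+\frac C{\sqrt\tau}\Big).
 \]
 \item Let $t\in\cR$. From a node which is being moved by a reset, the chain jumps to the neighbor from which that node is receding at rate $|\dot x_j|/d+O(L/\delta^2)$, where $d$ is the gap to this neighbor. All other rates are $O(L/\delta^2)$.
 \item We have $|m|\le C\omega$. If $|\partial_x^ig|\le\kappa^iS$ on $[x-2\delta,x+2\delta]$ for $1\le i\le4$ and some number $S$, then
 \[
  \cL g=\partial_tg+\frac{1-\delta}2g''+\frac m2\Big(g''-g'\frac{q''}{q'}\Big)+O(\delta\omega\kappa^3S).
 \]
\end{enumerate}
\end{lem}

\begin{proof}
Let $t\notin\cR$. Then $|\dot x_j|\le C\kappa$ and, since the $\chi_k$ are smooth,
\[
 d^\pm=\delta+O(\delta^2),\qquad d^+-d^-=O(\delta^3),\qquad \mu^\pm=\beta\big(1+\delta(\alpha^\pm+2)+O(\delta^2\kappa^2)\big).
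\]
A Taylor expansion to fourth order, Lemma \ref{lem: gauss} i) and the equation for $q$ give
\[
 r/q'=\dot x_j+\tfrac12(\alpha^+-\alpha^-)+O(\delta\kappa^2).
\]
Since $|\Delta^\pm q|=q'd^\pm(1+O(\delta\kappa))$, we obtain $\lambda^\pm=\beta(1+O(\delta\kappa))$ and
\begin{equation}\label{eq: m}
 m=\delta\Big[\frac{\alpha^++\alpha^-}2+\Big|\dot x_j+\frac{\alpha^+-\alpha^-}2\Big|\Big]+O(\delta+\delta^2\kappa^2).
\end{equation}
The error is $O(\delta/\sqrt\tau)$, and so $m\le C\delta\kappa$. The constant in $d^\pm=\delta+O(\delta^2)$ depends only on the $\chi_k$. Hence $\mu^\pm(d^\pm)^2\ge\beta(1+C_2d^\pm)(d^\pm)^2\ge1/2$ for large $C_2$, which shows $m\ge0$.

Suppose also that $\tau\ge1/L$, and take $C_2\ge D+1$. In a fixed small neighborhood of $a_k$ we have $\dot x_j=u_k/\tau$. There the minima in $\alpha^\pm$ are attained by their first entries. Thus $\alpha^+$ and $\alpha^-$ equal $(a_k-a_2)/\tau$ and $(a_N-a_k)/\tau$, up to $O(\dist(x)/\tau+\tau^{-1/2})$. The bracket in \eqref{eq: m} is then $D/(2\tau)$ up to the same error. Outside these neighborhoods $\kappa\le C\dist(x)/\tau$. This proves i).

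For $t\in\cR$ we have $r/q'=\dot x_j+O(1/\delta)$ and $|\Delta^\pm q|=q'd^\pm(1+O(\delta L))$. A node which is being moved by a reset has speed at most $M/\delta^2$, and any other node has speed $O(L)$. Together with \eqref{eq: gaps}, this proves ii). The boundedness of the rates and $|m|\le C\omega$ follow.

For the expansion in iii), put $\mathfrak b=\dot x_j+\lambda^+d^+-\lambda^-d^-$. Taylor's formula gives
\[
 \cL g=\partial_tg+\mathfrak b\,g'+\tfrac12(1-\delta+m)g''+O(\delta\omega\kappa^3S).
\]
On $\cR$ this uses $\sum\lambda^\pm(d^\pm)^3\le C\delta\omega$. Off $\cR$ it uses $\lambda^+(d^+)^3-\lambda^-(d^-)^3=O(\delta^2\kappa)$ and $\sum\lambda^\pm(d^\pm)^4=O(\delta^2)$. Taking $g=q$ and $S=Cq'/\kappa$, we find $\mathfrak b=-mq''/(2q')+O(\delta\omega\kappa^2)$. Substituting this value completes the proof.
\end{proof}

Fix $C_2$, and let $\Q$ be the law of $(\delta j_t)$. By iii), $|\cL q'|\le C\omega\kappa^2q'$. Since $q'(0,0)=\K+O(\eta)$, Gronwall's inequality and \eqref{eq: omega} show that, uniformly in $t$,
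\begin{equation}\label{eq: mean impact}
 \E q'(x_t,t)=\K+O(\delta^{1/3}).
\end{equation}

\subsection{The insider's strategy}

The processes $h_n(x_t,t)$ are not exactly martingales, so they cannot serve as beliefs. We correct them without changing the price.

\begin{lem}\label{lem: strategy}
If $C_*$ is large enough, there is an admissible strategy $X$ for which $Y$ has law $\Q$ and the pricing rule \eqref{eq: p} is rational.
\end{lem}

\begin{proof}
Along each path of the chain, let $e_n$ solve the linear equation
\[
 \Gamma\,\dot e_n+(\cL\Gamma)\,e_n+\cL h_n=0,\qquad e_n(0)=0.
\]
Since $\cL1=\cL q=0$, we have $\sum_ne_n=\sum_nv_ne_n=0$. We claim that $|e_n|\le C\delta$ on every path.

Lemma \ref{lem: chain} iii) gives $|\cL\Gamma|\le C(1+\omega\kappa^2)\Gamma$, so $\int|\cL\Gamma|/\Gamma\,dt\le C$. It also gives $|\cL T_k|\le C\omega\kappa T_k'$. For each $x$, all thresholds but one nearest to $x$ satisfy $|x-a_k|\ge c(1+|x|)$. For these $\kappa^2(T^0_k)'\le C\tau\Gamma$, while $(T^1_k)'\le C\Gamma$ always. The remaining $\cL T_k$ is bounded through the identity $\sum_k\nu_k\cL T_k=0$. Hence
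\[
 |\cL h_n|\le C\omega\,(\tau/\kappa+\eta\kappa)\,\Gamma.
\]
By \eqref{eq: omega}, $\int|\cL h_n|/\Gamma\,dt\le C(\delta+\eta\delta^{1/3})\le C\delta$. The claim follows from Gronwall's inequality. Its constant does not depend on $C_*$, so we can now fix $C_*$ such that $|e_n|\le c_1\eta$.

Set $\pi^n(x,t)=h_n(x,t)+e_n(t)\Gamma(x)$. The processes $\pi^n(x_t,t)$ are positive bounded $\Q$-martingales. They start at $p_n$, sum to one, and satisfy $\sum_nv_n\pi^n(x_t,t)=q(x_t,t)$. By Girsanov's theorem \cite[Chapter VI]{Bre}, under the probability $\Q_n=p_n^{-1}\pi^n(x_t,t)|_{t=1}\cdot\Q$ the jump intensities are
\[
 \lambda^\pm_n=\lambda^\pm\,\frac{\pi^n(x_{j\pm1},t)}{\pi^n(x_j,t)},\qquad j=j_{t-}.
\]
The functions $\alpha^\pm$ are $\tau^{-1}$-Lipschitz in $x$, and $d^\pm/\tau\le2$. So Lemma \ref{lem: gauss} iii) shows that $\lambda_n^\pm$ is bounded and that
\[
 \lambda^\pm_n\ge\mu^\pm\exp\big(-d^\pm(\alpha^\pm+2)\big)=\beta.
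\]
These intensities are predictable functionals of the path. As explained in Section \ref{sec: prelim}, the insider of type $v_n$ can implement them, and then $Y$ has conditional law $\Q_n$ given $\tv=v_n$. Therefore $Y$ has law $\sum_np_n\Q_n=\Q$, and Bayes' formula gives $\PP(\tv=v_n\,|\,\F^Y_t)=\pi^n(x_t,t)$. It follows that $\E[\tv\,|\,\F^Y_t]=p(Y_t,t)$.
\end{proof}

\subsection{The loss}

We first show that the resets are cheap when $M$ is large.

\begin{lem}\label{lem: resets}
The residues can be chosen so that
\[
 \E\int_\cR m_+\,q'\,dt\le\frac{C_0}M\,D\,\delta\ell+C\delta.
\]
\end{lem}

\begin{proof}
Draw the residues independently and uniformly. It suffices to prove the bound on average over this choice. By Lemma \ref{lem: chain} ii), on $\cR$ we have $m_+\le|\dot x_j|d+CL$ when the occupied node is being moved by a reset, and $m_+\le CL$ otherwise. The terms $CL$ contribute $o(\delta)$, by \eqref{eq: omega} and \eqref{eq: mean impact}.

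Consider one reset, belonging to $a_k$ and starting at time $t_0$. By symmetry, assume that it moves nodes upward. Let $W$ be the integral of $\dot x_jd^-$ over the times when the occupied node is being moved by this reset. Then $W\le C\delta^2$ on every path.

Call a chain \emph{ideal} if its only transitions are from $j$ to $j-1$, at rate $\dot x_j/d^-$, while $j$ is being moved. Let $j$ be the state at time $t_0$. If $\chi_k(\delta j)>0$, Lemma \ref{lem: chain} ii) allows us to couple our chain with the ideal one so that they agree during the reset, except with probability $O(\delta L)$. If $\chi_k(\delta j)=0$, then $W=0$ except with probability $O(\delta L)$. Since $q'\le C\sqrt L$ on $\cR$, these exceptional events contribute $o(\delta)$ when summed over all resets.

The ideal chain occupies at most two nodes while they move, and two only if $j\equiv j_0$. Hence it satisfies $W\le4\delta^2$, and $q'$ stays below $2q'(x_{t_0},t_0)$ along it. Suppose that $\chi_k=1$ at $\delta j$ and $\delta(j-1)$, and that $j\not\equiv j_0$. When the stage of $j$ begins, the node $j-1$ has already moved, so $d^-=\delta/M$. During this stage $\dot x_j$ is the derivative of $d^-$. The probability of not having jumped when the gap reaches $z$ is therefore $\delta/(Mz)$. After a jump nothing more happens. The conditional expectation of $W$ is thus
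\[
 \int_{\delta/M}^\delta\frac\delta{Mz}\,z\,dz\le\frac{\delta^2}M.
\]
The residue $j_0$ is independent of the state at time $t_0$, so $j\equiv j_0$ has probability $1/M$. By \eqref{eq: mean impact}, starting states with $\chi_k=1$ at $\delta j$ and $\delta(j-1)$ contribute at most $C_0\delta^2/M$ for each reset. There are at most $C_0D\ell/\delta$ resets.

The remaining starting states with $\chi_k(\delta j)>0$ are bounded away from all thresholds. There $q'\le C(\tau+\eta)\le C\tau$. They contribute at most $C\delta^2\tau$ for each reset, and at most $C\delta$ in total.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop: upper}]
Fix the residues as in Lemma \ref{lem: resets}, and let $X$ be the strategy of Lemma \ref{lem: strategy}. From now on $\eta=O(\delta)$.

\smallskip
\noindent\underline{Step 1: The profit.}
For $t\notin\cR$,
\[
 q(x_{j+1},t)-q(x_{j-1},t)=2\delta q'\big(1+O(\delta+\delta^2\kappa^2)\big).
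\]
For $t\in\cR$ the left side is positive. Hence \eqref{eq: spread}, \eqref{eq: omega}, \eqref{eq: mean impact} and an integration by parts give
\[
 J(p,X)\ge\int_0^1\E q'(x_t,t)\,dt-C\delta\ge\K+\E\int_0^1(1-t)\,\cL q'\,dt-C\delta.
\]
By Lemma \ref{lem: chain} iii),
\[
 \cL q'=\tfrac12m\,q'\,(\log q')''+O(\delta\omega\kappa^3q').
\]
We have $-1/\tau\le(\log q')''\le C\kappa^2$ and $1-t\le\tau$. Also $m\ge0$ off $\cR$, and $m\ge-1$ on $\cR$. Therefore
\[
 (1-t)\,\cL q'\ge-\tfrac12m_+q'-C\tau\big(\delta\omega\kappa^3+\kappa^2\I_\cR\big)q'.
\]
The expected integral of the last term is $O(\delta^2L^4)$.

It remains to bound the expected integral of $mq'$ off $\cR$. The times with $\tau<1/L$ contribute at most $C\delta\int_0^{1/L}\sqrt{L/\tau}\,d\tau\le C\delta$. For $\tau\ge1/L$, distinguishing whether $\dist(x)\le\tau^{1/4}$ gives $\dist(x)\,q'\le\tau^{1/4}q'+C\tau$. By Lemma \ref{lem: chain} i) and \eqref{eq: mean impact}, these times contribute at most
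\[
 \delta\int_{1/L}^1\Big(\frac{(\K+C\delta^{1/3})D}{2\tau}+C\tau^{-3/4}\Big)\frac{d\tau}{1-\delta}\le\frac{\K D}2\,\delta\ell+C\delta.
\]
Together with Lemma \ref{lem: resets}, this yields
\begin{equation}\label{eq: J final}
 J(p,X)\ge\K-\Big(\frac\K4+\frac{C_0}M\Big)D\,\delta\ell-C\delta.
\end{equation}

\smallskip
\noindent\underline{Step 2: The optimal value.}
Let $\Psi(y,t)=\int_{-\infty}^yq(x,t)\,dx$. On $[y,y+\delta]$, the function $q'$ is constant up to a factor $1+o(1)$, uniformly in $y$ and $t$. Since $\bar s<1/2$, the average of $q$ over this interval lies between $q(y+\delta\bar s,t)$ and $q(y+\delta-\delta\bar s,t)$. By \eqref{eq: gaps}, the first condition in \eqref{eq: sandwich} holds. Moreover
\[
 \partial_t\Psi+\cA\Psi\le\tfrac12\delta\|q'\|_\infty+C\delta^2\|q'''\|_\infty\le C\delta/\sqrt\tau.
\]
Jensen's inequality gives $\Psi(y,1)\ge\sum_k\nu_k(y-a_k)_+-C\delta$, so that
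\[
 \sup_y\big(\tv y-\Psi(y,1)\big)\le\sum_k\nu_ka_k\I_{\{G\ge a_k\}}+C\delta.
\]
Finally $\Psi(0,0)\le\sum_k\nu_k\E(G-a_k)_++C\delta$. Lemma \ref{lem: V upper} now gives $V(p)\le\E[\tv G]+C\delta=\K+C\delta$. Subtracting \eqref{eq: J final} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: main}]
In Proposition \ref{prop: upper}, let $\delta\downarrow0$ and then $M\to\infty$. This gives $\limsup\eps(\delta)/(\delta\ell)\le\K D/4$. Proposition \ref{prop: lower} gives $\liminf(\K-J^*(\delta))/(\delta\ell)\ge\K D/4$. By \eqref{eq: eps J}, both ratios converge to $\K D/4$. When $N=2$ we have $D=0$, and Proposition \ref{prop: upper} gives $\eps(\delta)=O(\delta)$.
\end{proof}

\appendix
\section{Gaussian estimates}

\begin{proof}[Proof of Lemma \ref{lem: gauss}]
We use only $\delta\le\eta\le1/2$, so the constants do not depend on $C_*$. Write $h^i_n=T^i_n-T^i_{n+1}$ for $i=0,1$. The bounds on the logistic density give, for $i\le4$,
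\begin{equation}\label{eq: logistic}
 c\Gamma\le(T^1_k)'\le C\Gamma,\quad |\partial_x^i(T^1_k)'|\le C(T^1_k)',\quad h^1_n\ge c\Gamma,\quad |(h^1_n)'|\le h^1_n.
\end{equation}

To prove i), let $z=|x-a_k|/\sqrt\tau$. Then
\[
 |\partial^i_x(T^0_k)'|\le C\Big(\frac{1+z}{\sqrt\tau}\Big)^i(T^0_k)'.
\]
If $z\le6\sqrt L$, then $(1+z)/\sqrt\tau\le C\kappa$. If $z>6\sqrt L$, then $\tau\ge\delta$ and $z\ge|x|-|a_k|$ imply
\begin{equation}\label{eq: tail}
 |\partial^i_x(T^0_k)'|\le C\delta^{-5/2}e^{-z^2/4}e^{-z}\le\delta\Gamma(x),\qquad 0\le i\le4.
\end{equation}
In both cases the claim follows from \eqref{eq: logistic}.

For ii), note that $q'(\cdot,t)$ is the convolution of $\gamma_\tau$ with a positive measure. Hence $e^{x^2/(2\tau)}q'$ is a Laplace transform, and its logarithm is convex.

For iii), choose $c_1$ with $c_1\Gamma\le h^1_n/2$ for all $n$ and $t$. Then $h_n+e\Gamma=(1-\eta)h^0_n+g$, where $g=\eta h^1_n+e\Gamma$ satisfies $g\ge c\delta\Gamma$ and $|g'|\le Cg$. We have
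\[
 (\log h^0_n)'=\tau^{-1/2}\,\E\big[G\,\big|\,a_n\le x+\sqrt\tau G<a_{n+1}\big].
\]
Since $\E[G\,|\,z\le G<z']\le\E[G\,|\,G\ge z]\le z_++1$, and symmetrically,
\begin{equation}\label{eq: log h}
 -\frac{(x-a_{n+1})_+}\tau-\frac1{\sqrt\tau}\le(\log h^0_n)'\le\frac{(a_n-x)_+}\tau+\frac1{\sqrt\tau}.
\end{equation}
As $a_{n+1}\ge a_2$ and $a_n\le a_N$, this gives
\[
 -\frac{(x-a_2)_+}\tau-\frac C{\sqrt\tau}\le\big(\log(h_n+e\Gamma)\big)'\le\frac{(a_N-x)_+}\tau+\frac C{\sqrt\tau}.
\]
It remains to bound the middle term by $C\sqrt{L/\tau}$ in absolute value. If $x$ is within $6\sqrt{L\tau}$ of $[a_n,a_{n+1})$, this follows from \eqref{eq: log h}. Otherwise \eqref{eq: tail} gives $|(h^0_n)'|\le2\delta\Gamma\le Cg$, and the middle term is bounded by a constant.
\end{proof}

\end{document}
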